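\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{{\intercal}}
\newcommand{\cD}{\mathcal D}
\newcommand{\ks}{\kappa_*}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The Radius of Univalence Limits Direct Parallel-in-Time\\ Quasi-Boundary Value Methods for Inverse Source Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The direct parallel-in-time solver of Jiang, Liu and Wang for inverse source problems borders the backward Euler matrix with one row and one column, and then diagonalizes it with a polynomially conditioned eigenvector matrix. We determine how far this construction extends to other time discretizations of convolution type on uniform grids. The answer depends on the radius of univalence $\rho\in(0,1]$ of the generating function of the scheme. With $n$ time steps, the smallest eigenvector condition number over all choices of the border is $\rho^{-n}$, up to polynomial factors. Every $\rho\in(0,1)$ occurs for an A-stable second-order two-step method, so stability of the scheme does not prevent exponential ill-conditioning. If $\rho=1$, the original border with polynomially bounded entries is polynomially conditioned on average over its free parameter. Under an additional boundary regularity condition we find the exact order for an explicit choice of that parameter. This covers the L1, Gr\"unwald--Letnikov and fractional BDF2 schemes for time-fractional diffusion of order $\gamma\in(0,1)$, where the optimal condition number grows like $n^{1+\gamma}/\ln n$ at each fixed small noise level.
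\end{abstract}

\begin{keyword}
inverse source problem \sep quasi-boundary value method \sep parallel-in-time \sep condition number \sep univalent function \sep time-fractional diffusion
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $0<\gamma\le1$. We are interested in recovering $f\in L^2(\Omega)$ from the final state $g$ in
\begin{equation}\label{isp}
\left\{\begin{array}{ll}
\partial_t^\gamma u-\Delta u=f &\quad\text{in }\Omega\times(0,1),\\
u=0 &\quad\text{on }\partial\Omega\times(0,1),\\
u(\cdot,0)=0,\quad u(\cdot,1)=g &\quad\text{in }\Omega,
\end{array}\right.
\end{equation}
where $\partial_t^\gamma$ is the Caputo derivative and $\gamma=1$ gives the heat equation. Only a measurement $g_\delta$ with $\|g-g_\delta\|_2\le\delta$ is given, and the problem has to be regularized. Quasi-boundary value methods do this by adding a small term involving $f$ to the final condition \cite{YFL,WW}. The price is a linear system that couples all time levels.

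Direct parallel-in-time (PinT) solvers decouple such systems by diagonalizing the time discretization matrix \cite{MR,LWWZ}. Their roundoff bounds are proportional to the condition number of the eigenvector matrix $V$. For $\gamma=1$ and $n$ backward Euler steps, Jiang, Liu and Wang \cite{JLW} introduced a parameterized quasi-boundary value method (PQBVM) with regularization parameter $\beta$ and a free parameter $\alpha$. For one special value of $\alpha$ they proved that $\kappa_1(V)=O(cn)$ when $c=\beta n^2>1$. The backward Euler matrix is a multiple of a single Jordan block, so this is a striking effect: the one row and column contributed by the inverse problem are enough to make it stably diagonalizable.

The proof in \cite{JLW} rests on a trinomial characteristic equation that is peculiar to the first-order scheme. Its authors expected that a modified algorithm would work for $\gamma<1$, but left this open. The solvers for the fractional all-at-once systems that we know of are preconditioned iterations \cite{KNW,MSS,IS}. For $\gamma=1$, an implementation by matrix exponentials is given in \cite{BBLLP}. We are not aware of an eigenvector estimate for the PQBVM with any scheme other than backward Euler.

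In this paper we show that the reach of the method is decided by the largest radius $\rho\le1$ of a disc about the origin in which the generating function of the scheme is one-to-one. Under the mild assumptions \eqref{standing} on the weights, we prove the following.
\begin{enumerate}
\item[(1)] If $\rho<1$, then $\kappa_1(V)\ge C^{-1}n^{-9/2}\rho^{-n}$ for \emph{every} choice of the added row and column (Theorem \ref{thm-lower}). If the generating function is bounded and the border is of polynomial size, even block diagonalization is exponentially ill-conditioned, unless one block has size proportional to $n$ (Theorem \ref{thm-block}).
\item[(2)] The rate $\rho^{-n}$ is attained, up to a polynomial factor, by a polynomially small perturbation of the final condition of the PQBVM. If $\rho=1$, and $\alpha$ and $1/\beta$ are polynomially bounded, the PQBVM itself is polynomially conditioned on average over a unit interval of values of $\alpha$ (Theorem \ref{thm-upper}).
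\item[(3)] If univalence persists up to the boundary in the sense of Section \ref{sec-regular}, an explicit $\alpha$ gives distinct eigenvalues in an explicit range of $\beta$, and we find the exact order of the condition number (Theorem \ref{thm-sharp}). This provides the fractional solver anticipated in \cite{JLW}.
\end{enumerate}
The case $\rho<1$ occurs for schemes in use. For the A-stable second-order method of Dahlquist, Liniger and Nevanlinna \cite{DLN} with parameter $2/3$, the best possible condition number is $(1.1708\ldots)^n$, up to polynomial factors. For BDF2, which has the same order and step number, it is polynomial.

Several ideas come from the theory of nonnormal matrices. Geometric sequences as approximate eigenvectors of Toeplitz matrices go back to \cite{RT}. That the winding number of the symbol counts the exponentially small singular values is the known splitting phenomenon \cite{BG,BVZ}. Rank-one perturbations of particular nonnormal Toeplitz matrices are studied in \cite{MKS}. Choosing one row of a matrix is a single-input pole placement problem, whose conditioning is related to the distance to uncontrollability in \cite{MX}. Averaging eigenvalue condition numbers over a random perturbation is the strategy of \cite{BKMS}, where the perturbation has full rank. Here only one row, or one entry, may be changed.

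Section 2 sets up the method for general schemes. Sections 3 and 4 contain the lower and upper bounds, and Section 5 gives the exact polynomial order. Concrete schemes are examined in Section 6, and Section 7 lists what remains open.

\section{The quasi-boundary value method and its PinT implementation}
\subsection{Discretization by a convolution scheme}
Let $\tau=1/n$ and $N=\tau^{-\gamma}=n^\gamma$, and let $\Delta_h$ be a discrete Laplacian. With $\alpha\ge0$ and $\beta>0$, we discretize the PQBVM as
\begin{equation}\label{scheme}
N\sum_{j=1}^ka_{k-j}u^j-\Delta_hu^k=q_kf_h\quad(1\le k\le n),\qquad
u^n+\beta(\alpha f_h-\Delta_hf_h)=g_{\delta,h}.
\end{equation}
The basic choice is $q_k=1$, and other values allow for starting corrections. Put
\[
a(\zeta)=\sum_{j\ge0}a_j\zeta^j,\qquad Q(\zeta)=\sum_{k\ge1}q_k\zeta^{k-1}.
\]
We call $a$ the symbol. Backward Euler has $a=1-\zeta$. A linear multistep method has $a=\varrho/\sigma$, with its characteristic polynomials written in the backward shift $\zeta$, and its fractional version has $a=(\varrho/\sigma)^\gamma$ \cite{Lubich}. Throughout the paper we assume that
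\begin{equation}\label{standing}
(a_j),\ (q_k)\text{ are real, bounded and independent of }n,\qquad a_1\ne0,\qquad \inf_{|\zeta|<1}|Q(\zeta)|>0.
\end{equation}
The radius of univalence is
\[
\rho=\sup\{r\le1:\ a\text{ is one-to-one in }|\zeta|<r\}\in(0,1].
\]
Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on $\gamma$, $a$ and $Q$.

\subsection{The time discretization matrix and its condition number}
Let $T_n=[a_{k-j}]_{k,j=1}^n$ be the lower triangular Toeplitz matrix of $a$, and let $\bm q=[q_1,\dots,q_n]^\T$. In the unknowns $(f_h,u^1,\dots,u^n)$, the matrix of \eqref{scheme} is $B\otimes I-I\otimes\Delta_h$, where
\begin{equation}\label{B}
B=\begin{bmatrix}\alpha&\bm e_n^\T/\beta\\-\bm q&NT_n\end{bmatrix}.
\end{equation}
Rows and columns are numbered $0,\dots,n$, and $\bm e_k$ denotes a coordinate vector. A factorization $B=VDV^{-1}$ with diagonal $D$ reduces \eqref{scheme} to $n+1$ independent shifted elliptic problems.

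By a \emph{bordering} we mean any complex matrix of order $n+1$ whose lower right block is $NT_n$. Borderings allow any time factor in the source and any linear combination of $f_h,u^1,\dots,u^n$ in the final condition. We measure them by
\[
\ks(B)=\inf\{\kappa_1(V):V^{-1}BV\text{ is diagonal}\},\qquad \kappa_p(V)=\|V\|_p\|V^{-1}\|_p,
\]
with $\ks(B)=\infty$ if $B$ is defective. Suppose that the eigenvalues $\lambda$ are distinct, and let $B\bm x=\lambda\bm x$ and $\bm y^\T B=\lambda\bm y^\T$. Then
\begin{equation}\label{kappa}
\ks(B)=\max_{0\le k\le n}\sum_\lambda\frac{\|\bm x\|_1|y_k|}{|\bm y^\T\bm x|}.
\end{equation}
Indeed, the rows of $V^{-1}$ are $\bm y^\T/(\bm y^\T\bm x)$ and $\|V\|_1=\max\|\bm x\|_1$. The right side of \eqref{kappa} is therefore at most $\kappa_1(V)$. It does not depend on the scaling of the eigenvectors, and it equals $\kappa_1(V)$ when all $\|\bm x\|_1=1$.

\section{Lower bounds for non-univalent symbols}
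In this section $\rho<1$. The idea is that a value taken twice by $a$ yields two approximate eigenvectors of $T_n$, while the added row imposes only one condition on them.

\begin{lemma}\label{lem-disc}
For all small $\epsilon>0$ there is a disc of radius $\epsilon^2/C$ in which every point is the value of $a$ at two distinct points of $|\zeta|<\rho+\epsilon$.
\end{lemma}
\begin{proof}
For each large $j$ there are two distinct points in $|\zeta|<\rho+1/j$ with the same image. A subsequence of these pairs converges to points $z_0,z_0'$ in $|\zeta|\le\rho$ with a common image $w_0$.

The local degree of $a$ at either point is at most two. This is because the disc $|\zeta|<\rho$ contains a small sector with that vertex and opening greater than $2\pi/3$, on which a map of higher local degree is not one-to-one. Hence the images of the $\epsilon$-neighborhoods of $z_0$ and $z_0'$ both contain a disc $|w-w_0|<\epsilon^2/C$. This proves the claim if $z_0\ne z_0'$. If $z_0=z_0'$, the local degree is exactly two, and every $w\ne w_0$ in such a disc has two preimages within $\epsilon$ of $z_0$. We then take a subdisc of half the radius that omits $w_0$.
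\end{proof}

\begin{lemma}\label{lem-pseudo}
Let $n\ge2$ and $\rho\le r\le(1+\rho)/2$. Suppose that $a(z_1)=a(z_2)=w$, where $z_1\ne z_2$ and $|z_1|,|z_2|\le r$. For every bordering $B$ there is $\bm x\ne\bm0$ with
\[
\|(B/N-w)\bm x\|_1\le Cn^2r^n\|\bm x\|_1.
\]
\end{lemma}
\begin{proof}
The vector $\bm v(z)=[z^{n-1},\dots,z,1]^\T$ satisfies
\[
T_n\bm v(z)=a(z)\bm v(z)-\bm h(z),\qquad h_k(z)=z^n\sum_{j\ge k}a_jz^{j-k}.
\]
Since $(a_j)$ is bounded, $\|\bm h(z)\|_1+\|\bm h'(z)\|_1\le Cn^2r^n$ for $|z|\le r$. Thus the vectors
\[
\bm v_1=\bm v(z_1),\qquad \bm v_2=\frac{\bm v(z_1)-\bm v(z_2)}{z_1-z_2}
\]
satisfy $\|(T_n-w)\bm v_i\|_1\le Cn^2r^n$. Their last two entries are $(z_1,1)$ and $(1,0)$, so $\bm v=t_1\bm v_1+t_2\bm v_2$ obeys $|t_1|+|t_2|\le2\|\bm v\|_1$. Choose $(t_1,t_2)\ne(0,0)$ so that row $0$ of $B$ annihilates $\bm x=(0,\bm v)$. Then $(B/N-w)\bm x=(0,(T_n-w)\bm v)$, and the estimate follows.
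\end{proof}

\begin{theorem}\label{thm-lower}
If $\rho<1$, every bordering $B$ satisfies $\ks(B)\ge C^{-1}n^{-9/2}\rho^{-n}$.
\end{theorem}
\begin{proof}
Since $\ks\ge1$, we may assume that $n$ is large. Let $V^{-1}BV$ be diagonal, and let $W$ be the disc of Lemma \ref{lem-disc} for $\epsilon=1/n$. We have $(\rho+1/n)^n\le e^{1/\rho}\rho^n$. By Lemma \ref{lem-pseudo} and the Bauer--Fike theorem, every point of $W$ lies within $C\kappa_1(V)n^2\rho^n$ of one of the $n+1$ eigenvalues of $B/N$. Comparing areas gives $n^{-4}\lesssim n\,(\kappa_1(V)n^2\rho^n)^2$.
\end{proof}

A common remedy for ill-conditioned eigenvectors is to keep clusters of eigenvalues together in blocks. The next theorem shows that one block must then contain a fixed fraction of all unknowns. We use P\'olya's inequality \cite{Ransford}: for a monic polynomial $P$ of degree $b$, the set $\{|P|\le t^b\}$ has area at most $\pi t^2$.

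\begin{theorem}\label{thm-block}
Assume that $\rho<1$ and that $a$ is bounded in the unit disc. There is $\theta>0$ such that, for all large $n$ and all borderings $B$, the following holds. If $V^{-1}BV$ is block diagonal with blocks of order at most $\theta n$, then
\[
\kappa_1(V)\ge e^{\theta n}(1+\|B\|_2)^{-2}.
\]
\end{theorem}
\begin{proof}
Fix one disc $W$ from Lemma \ref{lem-disc}, of radius $R\le1$, with $r=\rho+\epsilon\le(1+\rho)/2$. Let $b_i$ be the block orders. Let $U_i$ be an orthonormal basis of the $i$th invariant subspace, and put $D_i=U_i^*(B/N)U_i$ and $t_i=R\sqrt{b_i/(4n)}$. Since $\sum t_i^2<R^2$, P\'olya's inequality provides $w\in W$ with $|\det(D_i-w)|>t_i^{b_i}$ for all $i$.

Put $C_0=1+2\sup|a|$, so that $\|T_n-w\|_2\le C_0$. The matrices $B/N-w$ and $0\oplus(T_n-w)$ differ by a matrix of rank at most two. Hence at most two singular values of $D_i-w$ exceed $C_0$. With $C_1=4C_0^2/R^2$ and $\theta\le1$, we obtain
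\[
\|(D_i-w)^{-1}\|_2\le(C_0+\|B\|_2)^2\Big(\frac{C_1n}{b_i}\Big)^{b_i/2}\le(C_0+\|B\|_2)^2\Big(\frac{C_1}{\theta}\Big)^{\theta n/2}.
\]
The projectors of the block decomposition have norm at most $\kappa_2(V)\le(n+1)\kappa_1(V)$. Summing over the blocks and using Lemma \ref{lem-pseudo} gives
\[
n^{-3}r^{-n}\lesssim\|(B/N-w)^{-1}\|_2\lesssim n^2\kappa_1(V)(1+\|B\|_2)^2(C_1/\theta)^{\theta n/2}.
\]
It remains to choose $\theta$ with $\theta+\frac\theta2\ln(C_1/\theta)<\ln(1/r)$.
\end{proof}

\begin{remark}
Theorem \ref{thm-lower} remains true if a fixed number $s$ of leading columns of $NT_n$ are changed arbitrarily, as happens when a multistep method is started by another formula. One uses vectors supported in the last $n-s$ positions in Lemma \ref{lem-pseudo}.
\end{remark}

\section{Upper bounds for arbitrary symbols}
Now let $0<\rho\le1$ and $n\ge8$. Let $B$ be the matrix \eqref{B} with $\alpha\ge0$ and $0<\beta\le1$, and define
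\[
B(\bm\xi)=B+\bm e_0\bm\xi^\T\quad(\bm\xi\in[0,1]^{n+1}),\qquad R=\alpha+1/\beta+n^2.
\]
Then $\|B(\bm\xi)\|_\infty\le CR$. The perturbation adds $\beta(\xi_0f_h+\sum_k\xi_ku^k)$ to the final condition and leaves the time stepping unchanged. In particular, $B(s\bm e_0)$ is the PQBVM matrix with $\alpha+s$ in place of $\alpha$.

We need Koebe's theorems \cite{Duren}. If $\varphi$ is univalent in $|\zeta-z|<r$, its image contains the disc of radius $r|\varphi'(z)|/4$ about $\varphi(z)$, and $|\varphi'(\zeta)|\ge|\varphi'(z)|(1-|\zeta-z|/r)/8$.

\begin{lemma}\label{lem-control}
Let $\bm s=\bm q$ or $\bm s=\bm e_1$. For all $\lambda\in\mathbb C$ and $1\le k\le n$ there are $t\in\mathbb C$ and $\bm v\in\mathbb C^n$ with
\[
(NT_n-\lambda)\bm v-t\bm s=\bm e_k,\qquad |t|+\|\bm v\|_1\le Cn^4\rho^{-n}.
\]
\end{lemma}
\begin{proof}
Let $S=Q$ or $S=1$, respectively. The equation $Na(z)=\lambda$ has at most one root in $|z|<\rho$, and that root is simple. Put $t=-z^{k-1}/S(z)$ if the root exists, and $t=0$ otherwise. Then $|t|\le C$, and
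\[
v(\zeta)=\frac{\zeta^{k-1}+tS(\zeta)}{Na(\zeta)-\lambda}
\]
is analytic in $|\zeta|<\rho$. Its first $n$ Taylor coefficients form a solution $\bm v$.

One of the circles $|\zeta|=\rho(1-1/n)$ and $|\zeta|=\rho(1-3/n)$ has distance at least $\rho/n$ from the root. On that circle Koebe's theorems give
\[
|Na(\zeta)-\lambda|\ge\frac{\rho N}{4n}|a'(\zeta)|\ge\frac{\rho|a_1|}{32n^2}.
\]
The numerator of $v$ is $O(n)$ there. By Cauchy's inequality each entry of $\bm v$ is $O(n^3\rho^{-n})$.
\end{proof}

\begin{lemma}\label{lem-first}
Every left eigenvector of $B(\bm\xi)$ satisfies $\|\bm y\|_\infty\le CRn^4\rho^{-n}|y_0|$. For $0\le s\le1$, every right eigenvector of $B(s\bm e_0)$ satisfies $\|\bm x\|_\infty\le CRn^4\rho^{-n}|x_0|$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the eigenvalue, so $|\lambda|\le CR$. Lemma \ref{lem-control} with $\bm s=\bm q$ gives $(B(\bm\xi)-\lambda)(t,\bm v)=(b,\bm e_k)$ with $|b|\le CRn^4\rho^{-n}$. Multiplication by $\bm y^\T$ yields $y_k=-by_0$.

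Reversing the order of rows and columns turns $T_n$ into $T_n^\T$. So Lemma \ref{lem-control} with $\bm s=\bm e_1$ provides $t,\bm v$ of the same size with $\bm v^\T(NT_n-\lambda)-t\bm e_n^\T=\bm e_k^\T$. Write $\bm x=(x_0,\tilde{\bm x})$. The eigenvalue equations are $(NT_n-\lambda)\tilde{\bm x}=x_0\bm q$ and $x_n=\beta(\lambda-\alpha-s)x_0$. Therefore
$x_k=[\bm v^\T\bm q-t\beta(\lambda-\alpha-s)]x_0$, which gives the second bound.
\end{proof}

The next lemma bounds the total distance that the eigenvalues travel when one entry varies.

\begin{lemma}\label{lem-length}
Let $A(s)=A+s\bm e_0\bm e_k^\T$ have order $n+1$. Assume that its eigenvalues lie in $|\lambda|\le R'$ for all $s$ in a real interval $J$, and are distinct for at least one $s$. Then
\[
\int_J\sum_\lambda\frac{|y_0x_k|}{|\bm y^\T\bm x|}\,ds\le4R'(2n+1).
\]
\end{lemma}
\begin{proof}
Write $\det(\lambda-A(s))=P_0(\lambda)-sP_1(\lambda)$, where $\deg P_1<\deg P_0=n+1$. The discriminant vanishes at finitely many $s$. Between these points the eigenvalues are simple analytic branches with $\lambda'(s)=y_0x_k/(\bm y^\T\bm x)$. The integral is thus the total length of the branches, and we may assume $P_1\not\equiv0$.

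A branch that meets a zero of $P_1$ is constant, because that point is then an eigenvalue for all $s$. Each point of a nonconstant branch determines $s=P_0/P_1$, so no such point is visited twice. All these points lie on the real algebraic curve $\im(P_0\overline{P_1})=0$, whose degree is at most $2n+1$. Its equation is nontrivial since $P_0/P_1$ is not constant. All but finitely many horizontal and vertical lines therefore meet it at most $2n+1$ times. The total variation of a function is the integral of its number of level crossings. Hence the real parts of the branches have total variation at most $2R'(2n+1)$, and so do the imaginary parts.
\end{proof}

\begin{theorem}\label{thm-upper}
Let $\alpha\ge0$, $0<\beta\le1$, $n\ge8$ and $R=\alpha+1/\beta+n^2$.
\begin{enumerate}
\item[(1)] The matrix $B(s\bm e_0)$ has distinct eigenvalues for all but finitely many $s$, and
\[
\int_0^1\ks(B(s\bm e_0))\,ds\le CR^3n^{10}\rho^{-2n}.
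\]
\item[(2)] For $0<\epsilon\le1$, the mean of $\ks(B(\bm\xi))$ over $\bm\xi\in[0,\epsilon]^{n+1}$ is at most $C\epsilon^{-1}R^2n^6\rho^{-n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the family $B(s\bm e_0)$ we have $P_1=(\lambda-Na_0)^n$. Expansion along the last column gives
\begin{equation}\label{det}
\det(B(s\bm e_0)-Na_0)=\pm\beta^{-1}q_1(Na_1)^{n-1}\ne0.
\end{equation}
A multiple eigenvalue can therefore occur only when $s$ is one of the finitely many critical values of $P_0/P_1$. For other $s$, \eqref{kappa} and Lemma \ref{lem-first} give
\[
\ks(B(s\bm e_0))\le CR^2n^9\rho^{-2n}\sum_\lambda\frac{|y_0x_0|}{|\bm y^\T\bm x|},
\]
and Lemma \ref{lem-length} proves (1).

It also follows that the discriminant of $B(\bm\xi)$ is a nonzero polynomial in $\bm\xi$. Outside its zero set,
\[
\ks(B(\bm\xi))\le CRn^4\rho^{-n}\sum_{k=0}^n\sum_\lambda\frac{|y_0x_k|}{|\bm y^\T\bm x|}.
\]
Integrate the $k$th term first in $\xi_k$. Lemma \ref{lem-length} applies for almost all values of the other variables, so the mean of this term is at most $CRn/\epsilon$. This proves (2).
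\end{proof}

Theorems \ref{thm-lower} and \ref{thm-upper}, together with $\ks\ge1$, give our main conclusion.

\begin{corollary}\label{cor}
Under \eqref{standing},
\[
\lim_{n\to\infty}\Big(\inf_{\text{borderings }B}\ks(B)\Big)^{1/n}=\frac1\rho.
\]
Moreover, let $1/\beta\ge1$ be polynomially bounded in $n$. Then $\alpha\ge0$ can be chosen so that the PQBVM matrices \eqref{B} have polynomially bounded $\ks$ if and only if $a$ is univalent in the unit disc.
\end{corollary}

\section{The exact condition number for regular symbols}\label{sec-regular}
The powers of $n$ in Theorem \ref{thm-upper} are crude, and its parameters are not explicit. We now remove both defects for schemes that behave well on the unit circle. Put
\[
\omega(\zeta)=\frac{|\zeta|-1}{|1-\zeta|}\in[-1,1],\qquad \cD_\epsilon=\{\zeta\ne1:\omega(\zeta)<\epsilon\},\qquad 0<\epsilon\le\tfrac12.
\]
These domains contain the closed unit disc except for the point $1$, and shrink to it as $\epsilon\to0$. In them $|\arg(1-\zeta)|<2\pi/3$. We call the scheme \emph{regular} if the following hold.
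\begin{enumerate}
\item[(R1)] The symbol is analytic in some $\cD_\epsilon$, and $a(\zeta)/(1-\zeta)^\gamma\to1$ as $\zeta\to1$ there.
\item[(R2)] With $a(1)=0$, the symbol is one-to-one on $|\zeta|\le1$, and $a'(\zeta)\ne0$ for $|\zeta|\le1$, $\zeta\ne1$.
\item[(R3)] $q_k=1$ for all large $k$.
\end{enumerate}
A regular symbol maps $[0,1)$ onto $(0,a_0]$. Throughout this section we set
\begin{equation}\label{par}
\Lambda=a_0n^\gamma,\qquad \alpha=\Lambda+\frac1{\beta\Lambda},\qquad \eta=\beta\Lambda,\qquad c=\beta\Lambda^2.
\end{equation}
For backward Euler, these $\alpha$ and $c$ are the ones in \cite{JLW}. We assume that $c\ge1$ and that $\eta\le1$ is sufficiently small. Since $\Lambda\ge1/\eta$, this makes $n$ large.

For $\lambda\ne\Lambda$, let $X_k(\lambda)$ and $Y_k(\lambda)$ be the coefficients of $\zeta^{k-1}$ in $Q/(Na-\lambda)$ and $1/(Na-\lambda)$. By \eqref{det} and a Schur complement, the eigenvalues of $B$ are the zeros, with multiplicity, of
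\[
\chi(\lambda)=X_n(\lambda)+\beta(\alpha-\lambda).
\]
Since $X_n=\bm e_n^\T(NT_n-\lambda)^{-1}\bm q$, the eigenvectors can be taken as
\begin{equation}\label{vectors}
\bm x=[1,X_1,\dots,X_n]^\T,\qquad \bm y=[-\beta,Y_n,\dots,Y_1]^\T,\qquad \bm y^\T\bm x=\chi'(\lambda).
\end{equation}
We estimate these coefficients by contour deformation, as in singularity analysis \cite{FO}.

\subsection{The large eigenvalues}
\begin{lemma}\label{lem-geometry}
There is $\epsilon\le1/10$ such that $a$ is one-to-one in $\cD_{5\epsilon}$, and there
\[
|a|\asymp|1-\zeta|^\gamma,\qquad |a'|\asymp|1-\zeta|^{\gamma-1},\qquad |Q|\asymp|1-\zeta|^{-1}.
\]
If $\omega(\zeta)\le4\epsilon$ and the equation $Na(z)=\lambda$ has no root with $|\omega(z)-\omega(\zeta)|<\epsilon$, then
\begin{equation}\label{sep}
|Na(\zeta)-\lambda|\asymp N|a(\zeta)|+|\lambda|.
\end{equation}
\end{lemma}
\begin{proof}
By (R1) and Cauchy's estimate, $a'/(1-\zeta)^{\gamma-1}\to-\gamma$ as $\zeta\to1$ in a smaller domain. The three comparisons follow by compactness from (R2), (R3) and \eqref{standing}.

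Suppose that $a(\zeta_j)=a(z_j)$ for distinct points $\zeta_j,z_j\in\cD_{1/j}$, with $j\to\infty$. By (R2) both sequences tend to $1$. Then (R1) and the bound on $\arg(1-\zeta)$ give $(1-\zeta_j)/(1-z_j)\to1$. On the segment joining the two points, $a'=-\gamma(1-z_j)^{\gamma-1}(1+o(1))$. Its integral over the segment is then nonzero, a contradiction.

Finally, the triangle inequality gives
\begin{equation}\label{omega}
|\omega(z)-\omega(\zeta)|\le2|z-\zeta|/|1-\zeta|.
\end{equation}
Hence the disc of radius $\epsilon|1-\zeta|/2$ about $\zeta$ lies in $\cD_{5\epsilon}$ and contains no root. Koebe's theorem yields $|Na(\zeta)-\lambda|\gtrsim N|a(\zeta)|$, which implies \eqref{sep}.
\end{proof}

Fix this $\epsilon$ and put $G=-aQ/a'$. In $\cD_{4\epsilon}$ we have $|G|\asymp1$ and, by Cauchy's estimate, $|G'|\lesssim|1-\zeta|^{-1}$.

\begin{lemma}\label{lem-contour}
Let $\lambda\ne0,\Lambda$, and let $z$ be the root of $Na(z)=\lambda$ in $\cD_{3\epsilon}$. Then
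\begin{gather*}
\lambda X_k=G(z)z^{-k}-q_k+r_k(\lambda),\qquad Y_k=-\frac{z^{-k}}{Na'(z)}+d_k(\lambda),\\
|r_k|+|\lambda r_k'|\lesssim(n/k)^{\gamma/2}|\lambda|^{-1/2},\qquad |d_k|\lesssim(kN|\lambda|)^{-1/2}.
\end{gather*}
If there is no such root, the identities hold without the terms containing $z$, with the same bounds on $|r_k|$ and $|d_k|$.
\end{lemma}
\begin{proof}
The boundary $\Gamma_\epsilon$ of $\cD_\epsilon$ consists of the points $\zeta=|\zeta|e^{i\vartheta}$, $|\vartheta|\le\pi$, with
\[
|\zeta|^{1/2}-|\zeta|^{-1/2}=2\epsilon(1-\epsilon^2)^{-1/2}|\sin(\vartheta/2)|.
\]
On it, and likewise on $\Gamma_{4\epsilon}$, we have $|1-\zeta|\asymp|\vartheta|$, $|d\zeta|\asymp d\vartheta$ and $|\zeta|^{-k}\le e^{-k|\vartheta|/C}$. Take $\Gamma=\Gamma_{4\epsilon}$ if the root exists and $\Gamma=\Gamma_\epsilon$ otherwise. Then \eqref{sep} holds on $\Gamma$.

Use $\lambda Q/(Na-\lambda)=-Q+NaQ/(Na-\lambda)$, and expand the circle in Cauchy's coefficient formula to $\Gamma$. The contour may pass through $1$, since the integrands are $O(|1-\zeta|^{\gamma-1})$ there for fixed $n$ and $\lambda$. The residues at $z$ give the stated terms, and
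\[
r_k=\frac1{2\pi i}\int_\Gamma\frac{NaQ\,\zeta^{-k}}{Na-\lambda}\,d\zeta,\qquad d_k=\frac1{2\pi i}\int_\Gamma\frac{\zeta^{-k}}{Na-\lambda}\,d\zeta.
\]
Since $|Na-\lambda|\gtrsim(N|\vartheta|^\gamma|\lambda|)^{1/2}$, we get $|r_k|\lesssim(N/|\lambda|)^{1/2}k^{-\gamma/2}$ and $|d_k|\lesssim(N|\lambda|)^{-1/2}k^{\gamma/2-1}$. Differentiation in $\lambda$ adds a factor $1/(Na-\lambda)=O(1/|\lambda|)$.
\end{proof}

\begin{lemma}\label{lem-large}
There is a constant $L$ such that every eigenvalue with $|\lambda|\ge L$ is simple and has the form $\lambda=Na(z)$ with $z\in\cD_{3\epsilon}$. With $m=n|1-z|\asymp|\lambda|^{1/\gamma}$ and $M=1+\eta|\lambda|$, we have $m\ge1$ and
\[
|z|^{-n}\asymp M,\qquad |\chi'(\lambda)|\asymp Mm/|\lambda|^2.
\]
For each $t\ge1$, at most $Ct$ of these eigenvalues satisfy $t\le m\le2t$.
\end{lemma}
\begin{proof}
By \eqref{par}, Lemma \ref{lem-contour} and $q_n=1$,
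\[
F(\lambda):=\lambda\chi(\lambda)=G(z)z^{-n}+r_n(\lambda)-P(\lambda),\qquad P(\lambda)=(1-\eta\lambda)(1-\lambda/\Lambda),
\]
where the first term is absent if there is no root. Let $F(\lambda)=0$ and $|\lambda|\ge L$. A root with $\omega(z)\le-1/2$ would give $|z|^{-n}\ge e^{m/2}$, whereas $|P|+|r_n|\lesssim m^2$. This is impossible for large $L$.

Both zeros of $P$ lie in $(0,\Lambda]$. They therefore have the form $Na(\zeta)$ with $\zeta\in[0,1)$, where $\omega(\zeta)=-1$. Now \eqref{sep} gives
\[
|P(\lambda)|\asymp(1+\eta|\lambda|)(1+|\lambda|/\Lambda),\qquad |\lambda P'(\lambda)|\lesssim|P(\lambda)|.
\]
For large $L$ we have $|r_n|\le|P|/2$. Thus the root $z$ exists, $|\lambda|\lesssim N$, and $|z|^{-n}\asymp|P|\asymp M$. As $1\le M\lesssim n$, it follows that $1/2\le|z|\le1+C/n$. Hence $\omega(z)\le C/m$, and by \eqref{omega} the disc $|\zeta-z|\le1/n$ lies in $\cD_\epsilon$ when $L$ is large.

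On this disc the function $H(\zeta)=F(Na(\zeta))$ is $O(M)$. Moreover,
\[
H'(z)=-nG(z)z^{-n-1}+O(nM/m),
\]
so $|H'(z)|\asymp nM$ for large $L$. Since $H'(z)=\lambda\chi'(\lambda)Na'(z)$ and $N|a'(z)|\asymp n|\lambda|/m$, we obtain simplicity and the estimate of $\chi'$. Cauchy's estimate for $H''$ then shows that $H$ has no other zero within $1/(Cn)$ of $z$.

The points $z$ with $t\le m\le2t$ all satisfy $|z|^{-n}\asymp1+\eta t^\gamma$. They lie in one annulus about the origin of width $O(1/n)$, and within $2t/n$ of the point $1$. Disjoint discs of radius $1/(2Cn)$ about them cover an area $O(t/n^2)$, which gives the count.
\end{proof}

\subsection{The small eigenvalues}
These are governed by the Mittag-Leffler functions $E_\gamma(\lambda)=\sum_{j\ge0}\lambda^j/\Gamma(1+j\gamma)$ and $E_{\gamma,\gamma+1}(\lambda)=(E_\gamma(\lambda)-1)/\lambda$. Multiple zeros of functions of this type are studied in \cite{Sed}. We give a direct proof of the fact that we need.

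\begin{lemma}\label{lem-ML}
For $0<\gamma\le1$, all zeros of $E_{\gamma,\gamma+1}$ are simple.
\end{lemma}
\begin{proof}
The case $\gamma=1$ is clear, so let $\gamma<1$. There are no zeros on $[0,\infty)$, and by symmetry we may assume $0<\arg\lambda\le\pi$. Put $U(t)=E_\gamma(\lambda t^\gamma)$. A multiple zero at $\lambda$ would mean that $U(1)=1$ and $U'(1)=0$.

The Laplace transform of $U$ is $s^{\gamma-1}/(s^\gamma-\lambda)$ \cite{GKMR}. For $\arg\lambda\ne\gamma\pi$, we fold the inversion contour onto the negative axis and obtain
\[
U(t)=\frac{e^{s_*t}}\gamma-\int_0^\infty e^{-rt}K(r)\,dr,\qquad
K(r)=\frac{\sin\gamma\pi}{\pi r\,(\lambda r^{-\gamma}+r^\gamma/\lambda-2\cos\gamma\pi)}.
\]
Here $s_*=\lambda^{1/\gamma}$, and the exponential term is present only if $\arg\lambda<\gamma\pi$.

\emph{Case (i): $\arg\lambda=\pi$.} Then $K<0$, so $U'(1)<0$.

\emph{Case (ii): $\gamma\pi\le\arg\lambda<\pi$.} Put $r_0=|\lambda|^{1/\gamma}$. The function $\im K(r)$ has the sign of $r-r_0$. For $\arg\lambda>\gamma\pi$ this gives
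\[
\im\,[r_0U(1)+U'(1)]=\int_0^\infty(r-r_0)e^{-r}\im K(r)\,dr>0.
\]
By continuity and Fatou's lemma, the left side is also positive for $\arg\lambda=\gamma\pi$.

\emph{Case (iii): $0<\arg\lambda<\gamma\pi$.} Now $\im s_*>0$, and eliminating the exponential gives
\[
U(1)-\frac{U'(1)}{s_*}=-\frac{\sin\gamma\pi}\pi\int_0^\infty e^{-r}\,\Psi(s_*/r)\,\frac{dr}r,\qquad
\Psi(w)=\frac{1+1/w}{w^\gamma+w^{-\gamma}-2\cos\gamma\pi}.
\]
In the closed upper half-plane the denominator vanishes only at $w=-1$. That zero is simple and is cancelled by the numerator. The function $\Psi$ is real for $w>0$. For $w=te^{i\pi}$, its imaginary part has the sign of $-(1-1/t)(t^\gamma-t^{-\gamma})\le0$. Also $\Psi\to0$ at infinity, and $\Psi=o(1/|w|)$ at zero. The Phragm\'en--Lindel\"of principle gives $\im\Psi<0$ in the open upper half-plane. Hence $U(1)-U'(1)/s_*$ is not real.

Each case contradicts $U(1)=1$, $U'(1)=0$.
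\end{proof}

\begin{lemma}\label{lem-small}
Let $L$ be as in Lemma \ref{lem-large}. If $\eta$ is small enough, at most $C$ eigenvalues satisfy $|\lambda|\le L$. They are simple, and they satisfy $|\chi'(\lambda)|\gtrsim1$ and $|X_k|+|Y_k|\lesssim1$ for $1\le k\le n$.
\end{lemma}
\begin{proof}
Choose $s_0$ so that $N|a(\zeta)|\ge2(L+1)$ whenever $\zeta\in\overline{\cD_\epsilon}$ and $|1-\zeta|\ge s_0/n$. For $|\lambda|\le L+1$, apply Cauchy's coefficient formula on the boundary of this region, and write $\zeta=1-s/n$. On this contour
\[
|Na-\lambda|\gtrsim|s|^\gamma\gtrsim1,\qquad |Q\,d\zeta|\lesssim\frac{|ds|}{|s|},\qquad |\zeta|^{-k}\lesssim1,\qquad |\zeta|^{-n}\lesssim e^{-|s|/C}.
\]
This bounds $X_k$ and $Y_k$. As $n\to\infty$, the contour in the $s$-plane tends to a Hankel contour $\mathcal H$ made of an arc and two rays. By (R1), (R3) and dominated convergence,
\[
X_n(\lambda)\to\frac1{2\pi i}\int_{\mathcal H}\frac{e^s\,ds}{s(s^\gamma-\lambda)}=E_{\gamma,\gamma+1}(\lambda)
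\]
uniformly for $|\lambda|\le L+1$. Since $c\ge1$, we have $\alpha\beta\le2\eta$ and $\beta\le\eta^2$. Thus $\chi$ has the same limit as $\eta\to0$, uniformly in $c\ge1$. Hurwitz's theorem and Lemma \ref{lem-ML} finish the proof.
\end{proof}

\subsection{The condition number}
\begin{theorem}\label{thm-sharp}
For every regular scheme there is $\eta_0>0$ with the following property. If $\alpha$ is given by \eqref{par} and $\Lambda^{-2}\le\beta\le\eta_0\Lambda^{-1}$, then the matrix \eqref{B} has $n+1$ distinct eigenvalues and
\[
\ks(B)\asymp\frac{cn}{\ln(1+c)},\qquad c=\beta a_0^2n^{2\gamma}.
\]
\end{theorem}
\begin{proof}
The eigenvalues are distinct by Lemmas \ref{lem-large} and \ref{lem-small}. We estimate \eqref{kappa} using \eqref{vectors}.

\emph{Upper bound.} The small eigenvalues contribute $O(n)$. For a large eigenvalue,
\[
\sum_{k=1}^n|z|^{-k}\asymp\sum_{k=1}^n(1+M)^{k/n}\asymp\frac{nM}{\ln(1+M)}.
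\]
Lemma \ref{lem-contour} and $|\lambda|\lesssim N\le n$ therefore give
\[
\|\bm x\|_1\lesssim\frac{nM}{|\lambda|\ln(1+M)},\qquad
\|\bm y\|_\infty\lesssim\frac{Mm}{n|\lambda|}+\beta+(N|\lambda|)^{-1/2}.
\]
Since $M\lesssim c$ and $|\lambda|\asymp m^\gamma$, Lemma \ref{lem-large} yields
\[
\frac{\|\bm x\|_1\|\bm y\|_\infty}{|\chi'(\lambda)|}\lesssim\frac c{\ln(1+c)}+\beta n\,m^{\gamma-1}+nN^{-1/2}m^{\gamma/2-1}.
\]
The count in Lemma \ref{lem-large}, summed over dyadic ranges of $m\lesssim n$, gives $\sum_\lambda m^{\nu-1}\lesssim n^\nu$ for $\nu=\gamma$ and $\nu=\gamma/2$. The total is thus $O(cn/\ln(1+c)+\beta Nn+n)$. This is the claimed upper bound, because $\beta N=\eta/a_0$.

\emph{Lower bound.} The same count shows that at least $n/2$ eigenvalues have $m\ge n/C$. For these, $|1-z|\asymp1$, $|\lambda|\asymp N$ and $M\asymp c$. Consequently $|\chi'|\asymp cn/N^2$, and $|y_1|=|Y_n|\gtrsim c/N$ because $d_n=O(n^{-1/2}/N)$. Furthermore,
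\[
\lambda(X_k-X_{k-1})=G(z)(1-z)z^{-k}+(r_k-r_{k-1})-(q_k-q_{k-1}),\qquad 2\le k\le n.
\]
The absolute values of the last two terms sum to $O(nN^{-1/2}+1)=o(n)$. Hence $\|\bm x\|_1\gtrsim cn/(N\ln(1+c))$. Each of these eigenvalues contributes at least $c/(C\ln(1+c))$ to the sum with $k=1$ in \eqref{kappa}.
\end{proof}

\begin{remark}\label{rem-rate}
The parameters \eqref{par} regularize the continuous problem at the rate obtained in \cite{JLW} for $\gamma=1$. Let $\mu\ge\mu_1>0$ be an eigenvalue of $-\Delta$, where $\mu_1$ is the smallest one. On its eigenspace the forward map is multiplication by $h=(1-E_\gamma(-\mu))/\mu\ge h_0/\mu$, with $h_0=1-E_\gamma(-\mu_1)\in(0,1)$. The regularized inverse multiplies by $1/(h+b)$, where $\eta\le b=\alpha\beta+\beta\mu\le2\eta+\eta^2\mu$. The bias factor is $b/(h+b)\le\min\{1,\mu b/h_0\}\le3\eta\mu/h_0$. For $f$ in the domain of the Dirichlet Laplacian, the error is therefore at most $\delta/\eta+3\eta\|\Delta f\|_2/h_0$.

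The choice $\eta=\delta^{1/2}$ gives the rate $\delta^{1/2}$. If $1/\Lambda\le\delta^{1/2}\le\eta_0$, it also gives
\[
\ks(B)\asymp\frac{\delta^{1/2}n^{1+\gamma}}{\ln(1+a_0\delta^{1/2}n^\gamma)}.
\]
\end{remark}

\section{Examples}
In each example one may take $q_k=1$.

\subsection{A-stable schemes with exponential growth}
Let $\gamma=1$. For a rational symbol of degree two, $\rho$ is the smallest modulus of a critical point, capped at $1$. To see this, note that a M\"obius map sending the two critical points to $0$ and $\infty$ turns $a$ into a M\"obius function of $w^2$. A disc without critical points is mapped to a convex set that omits $0$, and such a set contains no pair $\pm w$.

\medskip\noindent\textbf{Example 1.} On a uniform grid, the method of \cite{DLN} with parameter $2/3$ has
\[
\varrho(\zeta)=\frac{5-4\zeta-\zeta^2}6,\qquad \sigma(\zeta)=\frac{5+2\zeta+2\zeta^2}9.
\]
It is A-stable and of second order. The zeros of $\sigma$ have modulus $\sqrt{5/2}$, so $a=\varrho/\sigma$ is bounded in the unit disc. The critical points solve $\zeta^2-5\zeta-5=0$, whence
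\[
\rho=\frac{3\sqrt5-5}2,\qquad \frac1\rho=\frac{3\sqrt5+5}{10}=1.1708\ldots.
\]
Theorems \ref{thm-lower} and \ref{thm-block} both apply.

\medskip\noindent\textbf{Example 2.} For $0<r<1$, consider the two-step Adams-type method
\[
\varrho(\zeta)=1-\zeta,\qquad \sigma(\zeta)=\frac{1+\zeta}2+\Big(\frac{1-\zeta}{1+r}\Big)^2.
\]
With $x=1-\zeta$ we have $1/a=1/x-1/2+x/(1+r)^2$. Thus $1/a(e^{-s})=1/s+O(s)$, and the method has order two. For $|\zeta|\le1$, $\zeta\ne1$, we have $\re(1/x)\ge1/2$ and $\re x>0$. So $\re(1/a)>0$ there, the method is A-stable, and $a$ is bounded. The critical points are $-r$ and $2+r$, so $\rho=r$. Every exponential rate in Corollary \ref{cor} is therefore realized by an A-stable second-order scheme.

\subsection{Schemes with polynomial growth}
\noindent\textbf{Example 3.} The Crank--Nicolson scheme has $a=2(1-\zeta)/(1+\zeta)$, and its usual form corresponds to $Q=2/(1-\zeta^2)$. Here \eqref{standing} holds and $\rho=1$, so Theorem \ref{thm-upper}(1) gives a polynomial bound. The pole at $-1$ places this scheme outside Theorem \ref{thm-sharp}.

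\medskip\noindent\textbf{Example 4.} For $0<\gamma\le1$, the Gr\"unwald--Letnikov symbol $(1-\zeta)^\gamma$ is regular. So is the BDF2 symbol $[(1-\zeta)(3-\zeta)/2]^\gamma$. Indeed, the quadratic takes equal values at distinct points only if their sum is $4$, and its critical point is $2$. It maps the closed unit disc into the closed right half-plane, where $w^\gamma$ is one-to-one. The starting correction $q_1=3/2$ is also allowed, since it gives $Q=(3-\zeta)/(2(1-\zeta))$.

\medskip\noindent\textbf{Example 5.} For $0<\gamma<1$, the L1 scheme has $a=(1-\zeta)\sum_{j\ge0}b_j\zeta^j$, where
\[
b_j=\frac{(j+1)^{1-\gamma}-j^{1-\gamma}}{\Gamma(2-\gamma)}=\frac{\sin\gamma\pi}\pi\int_0^\infty e^{-jr}(1-e^{-r})r^{\gamma-2}\,dr.
\]
With $x=1-\zeta$ and $t=e^r-1$, summation gives
\[
a=\frac{\sin\gamma\pi}\pi\int_0^\infty\frac{xt}{x+t}\,r^{\gamma-2}\,dr.
\]
This is analytic for $x\notin(-\infty,0]$. For $|\arg x|\le2\pi/3$ and $|x|\le1$, substitute $r=|x|v$. After division by $|x|^\gamma$, the integrand is dominated by $C\min\{1,v\}v^{\gamma-2}$. Dominated convergence and $\int_0^\infty xr^{\gamma-1}(x+r)^{-1}dr=\pi x^\gamma/\sin\gamma\pi$ then give (R1).

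Condition (R2) is an instance of Thale's univalence theorem for Stieltjes transforms \cite{Thale}, and it can be checked directly. If $\re x_1>0$ and $\re x_2>0$, the divided difference of $xt/(x+t)$ is $t^2/[(x_1+t)(x_2+t)]$, and
\[
\frac{(x_1+t)(x_2+t)}{x_1+x_2}=\frac{t^2}{x_1+x_2}+t+\frac1{1/x_1+1/x_2}
\]
has positive real part. Hence no divided difference of $a$, and no derivative $a'$, vanishes in $\re\zeta<1$. Also $\re a>0=a(1)$ there. The L1 scheme is therefore regular, and Theorem \ref{thm-sharp} and Remark \ref{rem-rate} apply to it.

\section{Conclusions}
Among convolution schemes satisfying \eqref{standing}, one added row and column can produce a polynomially conditioned diagonalization exactly when the symbol is univalent in the unit disc. Otherwise the radius of univalence gives the optimal exponential rate. This excludes some A-stable second-order methods for the heat equation, and admits the standard schemes for subdiffusion.

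The lower bounds concern one added row and column. They do not cover circulant-type methods that modify several time steps. For $\rho<1$, the rate $\rho^{-n}$ is attained after a small perturbation of the final condition, and for the unperturbed matrix \eqref{B} with the best $\alpha$ we only place the growth between $\rho^{-n}$ and $\rho^{-2n}$. The exact polynomial order for univalent symbols that are not regular, such as Crank--Nicolson, is open. We have not analyzed the time discretization error of the fractional reconstruction.

\end{document}
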